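# Incremental Depth Estimation on Closed Paths: A Range-Error Criterion and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth filter should keep working when the camera returns to poses it has already visited. This paper asks which filters are stable on every exciting closed camera path. We consider smooth, time-invariant filters of any order for one point. Their correctly initialized state must be a function of the point position, and their only lasting memory at rest must be the depth. We prove that such a filter is stable on all these paths only if no admissible motion amplifies, to first order, its error in Euclidean range between two stops. For minimal filters, this condition is equivalent to a uniform bound on the linearized error dynamics. As a consequence, the usual inverse-depth filter is unstable on some slow circle for every choice of gains. Its spherical counterpart is stable on all exciting closed paths exactly when $k_s r_{\min}\ge 2v_{\max}$. Under affine instead of rigid motion, no filter in the class is stable on all of them.

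## I. INTRODUCTION

Incremental Structure-from-Motion estimates the position of a point from its image and the known camera velocity. The available filters can be grouped by the quantity they propagate: the depth $Z$ along the optical axis, or the range $r$ to the camera center.

The first group includes the inverse-depth filter of De Luca et al. [1], its active versions [2], [3], and the reduced-order designs [4], [5]. Their guarantees restrict the motion or ask for gains that are large relative to the excitation. Rodrigues et al. [6] give a Lyapunov analysis that is valid for all gains, under two sign constraints on the velocity. Those constraints never let the depth decrease. Therefore, on a closed path, they apply only when the depth is constant.

The second group includes the spherical model of [3], where the planar and spherical filters were found to have different convergence properties. Zarrouati et al. [7] obtain a range error that never increases, and Le Bras et al. [8] obtain a Euclidean position error that never increases. Both observers converge globally under persistent excitation, for any positive gain. Yi et al. [9] also build on the range dynamics, and use additional states to weaken the excitation requirement. Additional memory is likewise used in Riccati [10] and concurrent-learning [11] observers.

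These works analyze particular designs. In this paper we reverse the question of [6]. Instead of fixing the filter and constraining the motion, we ask: *what must a filter look like if it is stable on every exciting closed path?* We are not aware of an earlier necessary condition that applies to a whole class of depth filters.

We consider smooth, time-invariant filters that are exact and remember only the depth at rest (Assumptions 1 and 2). For this class, a non-increasing range error is necessary: between two stops, a small range error can never grow (Theorem 2). For scalar filters that are asymptotically stable and have no spurious periodic solutions on these paths, errors of any size are non-increasing at every instant (Proposition 2). The criterion rules out every smooth gain schedule for the inverse-depth filter within the class, gives the exact stability threshold of the spherical filter, and shows that the affine problem has no solution in the class.

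Section II sets the notation and Sec. III proves the criterion. Section IV applies it, Sec. V works out an example, and Sec. VI closes the paper.

## II. PRELIMINARIES

### A. Notation

Vectors are bold and $\|\cdot\|$ is the Euclidean norm. A static point has coordinates $\mathbf p=[X,Y,Z]^T$ in the camera frame. Its projection is $\mathbf s=[x,y]^T=[X/Z,Y/Z]^T$, its inverse depth is $\chi=1/Z$, its range is $r=\|\mathbf p\|$, and its bearing is $\boldsymbol\eta=\mathbf p/r$.

Partial derivatives of functions of $\mathbf p$ are taken in the coordinates $(\mathbf s,r)$. In these coordinates $\chi=\sqrt{1+\|\mathbf s\|^2}/r$, and $\boldsymbol\eta$ depends only on $\mathbf s$.

### B. Background

Let $\mathbf u=(\mathbf v,\mathbf w)$ collect the linear and angular velocities of the camera. From $\dot{\mathbf p}=-\mathbf v-\mathbf w\times\mathbf p$,

$$
\dot{\mathbf s}=J_v\mathbf v\chi+J_w\mathbf w,\qquad
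\dot\chi=v_z\chi^2+J_l\mathbf w\chi,\qquad
\dot r=-\boldsymbol\eta^T\mathbf v, \tag{1}
$$

where

$$
J_v=\begin{bmatrix}-1&0&x\\0&-1&y\end{bmatrix},\quad
J_w=\begin{bmatrix}xy&-(1+x^2)&y\\1+y^2&-xy&-x\end{bmatrix},\quad
J_l=\begin{bmatrix}y&-x&0\end{bmatrix}.
$$

The excitation is $\sigma=\|J_v\mathbf v\|$. Since $J_v\mathbf p=\mathbf 0$ and $J_vJ_v^T=I+\mathbf s\mathbf s^T$,

$$
\|\boldsymbol\eta\times\mathbf v\|\le\sigma\le\sqrt{1+\|\mathbf s\|^2}\,\|\boldsymbol\eta\times\mathbf v\|. \tag{2}
$$

The filter studied in [6] is

$$
\begin{cases}
\dot{\hat{\mathbf s}}=J_v\mathbf v\hat\chi+J_w\mathbf w+k_s(\mathbf s-\hat{\mathbf s})\\
\dot{\hat\chi}=v_z\hat\chi^2+J_l\mathbf w\hat\chi+k_\chi(J_v\mathbf v)^T(\mathbf s-\hat{\mathbf s})
\end{cases} \tag{3}
$$

with $k_s,k_\chi>0$. Its analysis there requires $J_l\mathbf w\le0$, $v_z\le0$, and $\sigma>0$.

Fix a nonempty, open, connected viewing region $\mathcal D\subset\{Z>0\}$ and positive speed limits $v_{\max},w_{\max}$. We use the following terms.

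- A *motion* is a piecewise continuous input on an interval $[0,T]$, within these limits, together with a trajectory $\mathbf p(t)\in\mathcal D$.
- A motion is *exciting* if $\inf_t\sigma(t)>0$.
- A motion is a *loop* if the camera ends with its initial position and orientation. Loops are repeated periodically.

The *multipliers* of a periodic solution are the eigenvalues of its linearized return map. We use Lyapunov's indirect method: the solution is unstable if a multiplier has modulus larger than one, and locally exponentially stable if all have modulus smaller than one.

## III. STABILITY OF THE ESTIMATOR ON CLOSED PATHS

Consider a filter

$$
\dot{\boldsymbol\xi}=F(\boldsymbol\xi,\mathbf s,\dot{\mathbf s},\mathbf u),\qquad
\hat\chi=\psi(\boldsymbol\xi,\mathbf s),\qquad \boldsymbol\xi\in\mathbb R^n, \tag{4}
$$

with smooth $F$ and $\psi$. The filter may use the optical flow $\dot{\mathbf s}$, but need not.

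**Assumption 1.** There is a smooth map $\boldsymbol\phi:\mathcal D\to\mathbb R^n$ such that $\psi(\boldsymbol\phi(\mathbf p),\mathbf s)=\chi$ and $\boldsymbol\phi(\mathbf p(t))$ solves (4) along every motion.

Thus, a correctly initialized filter stays correct. Stability of the filter always refers to this solution. The deviation $\boldsymbol\xi-\boldsymbol\phi(\mathbf p)$ has the linearized dynamics

$$
\dot{\boldsymbol\delta}=A(\mathbf p,\mathbf u)\boldsymbol\delta,\qquad
A=\partial_{\boldsymbol\xi}F(\boldsymbol\phi(\mathbf p),\mathbf s,\dot{\mathbf s},\mathbf u), \tag{5}
$$

with $\dot{\mathbf s}$ given by (1). We write $\Phi$ for the transition matrix of (5) over a motion.

**Assumption 2.** For every $\mathbf p\in\mathcal D$, the matrix $A_0(\mathbf p)=A(\mathbf p,\mathbf 0)$ has $n-1$ eigenvalues with negative real part, counted with multiplicity.

A camera at rest cannot observe depth, so one mode must be neutral. Assumption 2 says that all other modes decay.

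Both assumptions hold for (3), for the spherical filter of Sec. IV-B, and for the observer of [8], which in the camera frame reads $\dot{\hat{\mathbf p}}=-\mathbf v-\mathbf w\times\hat{\mathbf p}-k(I-\boldsymbol\eta\boldsymbol\eta^T)\hat{\mathbf p}$. They also hold for reduced-order filters of the type used in [4], [5]:

$$
\dot{\hat\chi}=v_z\hat\chi^2+J_l\mathbf w\hat\chi+k(J_v\mathbf v)^T(\dot{\mathbf s}-J_v\mathbf v\hat\chi-J_w\mathbf w). \tag{6}
$$

Let $\mathbf b=\partial_r\boldsymbol\phi$. This vector is nonzero because $\partial_{\boldsymbol\xi}\psi\,\mathbf b=\partial_r\chi\ne0$. Assumption 1 gives the identity

$$
\partial_{\mathbf s}\boldsymbol\phi\,\dot{\mathbf s}+\mathbf b\,\dot r=F(\boldsymbol\phi,\mathbf s,\dot{\mathbf s},\mathbf u).
$$

Differentiate it in $r$, with $\mathbf s$ and $\mathbf u$ fixed. By (1), $\partial_r\dot r=0$ and $\partial_r\dot{\mathbf s}=-(\chi/r)J_v\mathbf v$. Hence

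$$
A\mathbf b-\dot{\mathbf b}=\frac{\chi}{r}\,(\partial_{\dot{\mathbf s}}F-\partial_{\mathbf s}\boldsymbol\phi)\,J_v\mathbf v. \tag{7}
$$

In particular $A_0\mathbf b=\mathbf 0$, and zero is a simple eigenvalue by Assumption 2. Let $\mathbf c(\mathbf p)$ be the left eigenvector with $\mathbf c^TA_0=\mathbf 0$ and $\mathbf c^T\mathbf b=1$. It depends smoothly on $\mathbf p$. At rest, $\exp(A_0t)\to\mathbf b\mathbf c^T$, so $\mathbf c^T\boldsymbol\delta$ is the range error on which the linearized filter settles.

Define the *range gain* of a motion as

$$
\gamma=\mathbf c(\mathbf p(T))^T\,\Phi\,\mathbf b(\mathbf p(0)). \tag{8}
$$

Suppose the camera starts from rest with a small range error, performs the motion, and stops. To first order, the error is multiplied by $\gamma$. Define also

$$
\boldsymbol\kappa(\mathbf p)^T=\mathbf c^T\big(\partial_{\dot{\mathbf s}}F(\boldsymbol\phi,\mathbf s,\mathbf 0,\mathbf 0)-\partial_{\mathbf s}\boldsymbol\phi\big),\qquad
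\theta(\mathbf p,\mathbf v)=\frac{\chi}{r}\,\boldsymbol\kappa^TJ_v\mathbf v. \tag{9}
$$

The vector $\boldsymbol\kappa$ measures how the settled range estimate changes when the measured feature is displaced with the camera at rest.

The first result concerns slow motions. Part (i) follows the adiabatic argument behind geometric phases in dissipative systems [12], [13]. What is specific to depth estimation is the form (9) of the exponent.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) Slow a given motion down to $(\mathbf p(\epsilon t),\epsilon\mathbf u(\epsilon t))$, $0\le t\le T/\epsilon$. As $\epsilon\to0^+$, its transition matrix satisfies*

$$
\Phi_\epsilon=\exp\Big(\int_0^T\theta(\mathbf p,\mathbf v)\,d\tau\Big)\,\mathbf b(\mathbf p(T))\,\mathbf c(\mathbf p(0))^T+O(\epsilon). \tag{10}
$$

*(ii) If $\boldsymbol\kappa(\mathbf p)\ne\mathbf 0$, there is a circular exciting loop, with constant $\mathbf p$ and $\mathbf u$, on which the filter is unstable at all sufficiently low positive speeds.*

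*Proof.* (i) Use the time $\tau=\epsilon t$, with derivatives denoted by a prime, and let $\|\boldsymbol\delta(0)\|=1$. All constants below are independent of $\epsilon$. We have

$$
\boldsymbol\delta'=\epsilon^{-1}A_0\boldsymbol\delta+E\boldsymbol\delta,\qquad
E=\epsilon^{-1}\big(A(\mathbf p,\epsilon\mathbf u)-A_0\big),
$$

where $E$ is bounded. Applying (7) to the input $\epsilon\mathbf u$ gives $\mathbf c^T(E\mathbf b-\mathbf b')=\theta+O(\epsilon)$.

Set $e=\mathbf c^T\boldsymbol\delta$ and $\mathbf q=\boldsymbol\delta-e\mathbf b$. Since $\mathbf c'^T\mathbf b=-\mathbf c^T\mathbf b'$ and $\mathbf c^T\mathbf q=0$,

$$
e'=(\theta+O(\epsilon))e+O(\|\mathbf q\|),\qquad
\mathbf q'=\epsilon^{-1}B\mathbf q+O(|e|+\|\mathbf q\|), \tag{11}
$$

where $B=A_0-\mathbf b\mathbf c^T$ is Hurwitz.

Let $P(\mathbf p)$ solve $B^TP+PB=-I$. It is smooth and positive definite, so $P$, $P^{-1}$, and $P'$ are bounded along the motion. For small $\epsilon$, the function $W=(\mathbf q^TP\mathbf q)^{1/2}$ therefore satisfies, almost everywhere,

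$$
W'\le-\frac{\alpha}{\epsilon}W+C|e|
$$

for some $\alpha,C>0$.

Gronwall's inequality applied to $|e|+W$ shows that both terms are bounded on $[0,T]$. The last inequality then gives $W(\tau)=O(\exp(-\alpha\tau/\epsilon)+\epsilon)$. Thus $\mathbf q(T)$ and $\int_0^T\|\mathbf q\|d\tau$ are $O(\epsilon)$. Integrating the first equation of (11) yields (10).

(ii) The matrix $J_v$ maps $\mathbf p^\perp$ onto $\mathbb R^2$, so we can choose $\mathbf v\perp\mathbf p$ with $\theta(\mathbf p,\mathbf v)>0$. Let $\mathbf w=\mathbf v\times\mathbf p/r^2$. Then $\mathbf w\times\mathbf p=-\mathbf v$ and $\dot{\mathbf p}=\mathbf 0$. Under the input $\epsilon\mathbf u$, the camera turns uniformly about an axis through the point. For small $\epsilon>0$ this is an exciting loop.

Along this loop $\dot{\mathbf b}=\mathbf 0$. By (7), the simple eigenvalue zero of $A_0$ moves to

$$
\mathbf c^TA(\mathbf p,\epsilon\mathbf u)\mathbf b+O(\epsilon^2)=\epsilon\theta+O(\epsilon^2), \tag{12}
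$$

which is positive for small $\epsilon>0$. ∎

The main result extends this restriction from slow motions to all motions. Its converse part requires that the filter have no hidden modes.

We call the filter *minimal* if, for some $\mathbf p_*\in\mathcal D$, each of the following families spans $\mathbb R^n$:

- the vectors $\Phi\mathbf b(\mathbf p(0))$, over all motions that end at $\mathbf p_*$;
- the vectors $\Phi^T\mathbf c(\mathbf p(T))$, over all motions that start at $\mathbf p_*$.

Every scalar filter is minimal.

**Theorem 2.** *Under Assumptions 1 and 2, consider the following statements:*

*(a) No exciting loop has a multiplier of modulus larger than one.*

*(b) Every motion, whether or not it is closed or exciting, has $|\gamma|\le1$.*

*(c) For each compact $K\subset\mathcal D$, the matrices $\Phi$ of all motions that start and end in $K$ are uniformly bounded, regardless of their duration.*

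*Then (c) ⇒ (a) ⇒ (b). If the filter is minimal, the three statements are equivalent. In particular, a single motion with $|\gamma|>1$ makes the nonlinear filter unstable on some exciting loop.*

*Proof.* (c) ⇒ (a). Repeating a loop shows that the powers of its transition matrix are bounded.

(a) ⇒ (b). By (12), statement (a) forces $\boldsymbol\kappa\equiv\mathbf 0$, and hence $\theta\equiv0$.

First take an exciting motion from $\mathbf p_0$ to $\mathbf p_1$, with transition matrix $\Phi$. Follow it by the input $-\epsilon\mathbf u(T-\epsilon t)$, $0\le t\le T/\epsilon$. This retraces the camera poses slowly, and the two parts form an exciting loop. By (10), the transition matrix of this loop tends to

$$
\mathbf b(\mathbf p_0)\,\mathbf c(\mathbf p_1)^T\,\Phi
$$

as $\epsilon\to0^+$. The limit has eigenvector $\mathbf b(\mathbf p_0)$ with eigenvalue $\gamma$. Continuity of eigenvalues and (a) give $|\gamma|\le1$.

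Now take an arbitrary motion. We approximate it by exciting motions with the same initial point and the same $\mathbf w$. Fix a small $d>0$ and split $[0,T]$ into intervals of length at most $d^2$. At the start $t_i$ of each interval, choose a constant $\mathbf v_i$ such that

$$
\|\mathbf v_i\|\le v_{\max},\qquad \|\mathbf v_i-\mathbf v(t_i)\|\le2d,\qquad \|\boldsymbol\eta(t_i)\times\mathbf v_i\|\ge d,
$$

where $\boldsymbol\eta$ is the bearing on the new trajectory. To obtain $\mathbf v_i$, shorten $\mathbf v(t_i)$ to norm at most $v_{\max}-d$, and then lengthen its component orthogonal to $\boldsymbol\eta(t_i)$ by $d$.

As $d\to0$, the inputs converge in $L^1$. By Gronwall's inequality, the new trajectories stay in a compact subset of $\mathcal D$ and converge uniformly, and their range gains converge to $\gamma$. On each interval $\boldsymbol\eta$ changes by $O(d^2)$, so (2) gives $\sigma\ge d/2$ for small $d$. The approximations are therefore exciting, and $|\gamma|\le1$ passes to the limit.

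(b) ⇒ (c) for a minimal filter. This step is akin to the boundedness argument for irreducible matrix families [14]. Choose bases $\{\mathbf m_j\}$ and $\{\mathbf n_i\}$ from the first and second families in the definition of minimality. For any motion from $\mathbf p_*$ to $\mathbf p_*$, the number $\mathbf n_i^T\Phi\mathbf m_j$ is the range gain of a concatenation of three motions. Its modulus is at most one, so all such matrices $\Phi$ are uniformly bounded.

Since $\mathcal D$ is open and connected, each point of $K$ can be joined to $\mathbf p_*$, in both directions, by translations of uniformly bounded duration inside a fixed compact subset of $\mathcal D$. The transition matrices of these translations and their inverses are uniformly bounded. Attaching them to both ends of a motion reduces (c) to the case just proved. ∎

The theorem also restricts the possible Lyapunov functions. Suppose (a) holds, and let $V(\mathbf p,\boldsymbol\delta)$ be continuous and non-increasing along (5) for every motion. Apply (10) to a slow motion between two points and to its reverse. It follows that $V(\mathbf p,e\mathbf b(\mathbf p))$ does not depend on $\mathbf p$. On settled errors, $V$ is thus a function of the range error $e$ alone.

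## IV. CONSEQUENCES FOR DEPTH FILTER DESIGN

### A. Case: inverse-depth filters

In (3) and (6), the estimate $\hat\chi$ is frozen whenever the camera stops. This property alone produces instability, whatever the correction term.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $\hat\chi$ is a component of $\boldsymbol\xi$ and that the corresponding component of $F$ vanishes whenever $\mathbf u=\mathbf 0$. Then, for each $\mathbf p\in\mathcal D$ with $\mathbf s\ne\mathbf 0$, the filter is unstable on a circular exciting loop that keeps $\mathbf p$ constant.*

*Moreover, when any loop is slowed down, $n-1$ multipliers tend to zero and the remaining one tends to*

$$
\exp\oint v_z\chi\,dt=\exp\Big(-\oint J_l\mathbf w\,dt\Big). \tag{13}
$$

*Proof.* At $\mathbf u=\mathbf 0$, the $\hat\chi$-rows of $A_0$ and $\partial_{\dot{\mathbf s}}F$ vanish. Hence $\mathbf c$ is the coordinate vector of $\hat\chi$ divided by $\partial_r\chi$, and (9) gives

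$$
\boldsymbol\kappa^T=-\frac{\partial_{\mathbf s}\chi}{\partial_r\chi}=\frac{r\,\mathbf s^T}{1+\|\mathbf s\|^2},\qquad
\theta=\frac{\chi\,\mathbf s^TJ_v\mathbf v}{1+\|\mathbf s\|^2}=v_z\chi+\frac{\dot r}{r}.
$$

Both claims follow from Theorem 1, because $\dot r/r$ and $\dot\chi/\chi=v_z\chi+J_l\mathbf w$ integrate to zero on a loop. ∎

Formula (13) has a geometric reading. Move from position 1 to position 2 with orientation $a$, turn to orientation $b$, move back, and undo the turn. Since $v_z=-\dot Z$ during the translations, the limit multiplier is the cross-ratio of the four depths,

$$
\frac{Z_{1a}\,Z_{2b}}{Z_{2a}\,Z_{1b}}.
$$

It does not depend on the gains, and reversing the loop inverts it. An active strategy can therefore obtain a fixed contraction per lap at arbitrarily low speed, but the reversed loop is then unstable. On a loop, the constraints of [6] force $v_z=J_l\mathbf w=0$, so neither effect appears there.

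### B. Case: inverse-range filter

Let $\mathbf g=-(I-\boldsymbol\eta\boldsymbol\eta^T)\mathbf v$. With constant gains $k_s,k_\chi>0$, the spherical filter of [3] estimates $\rho=1/r$ by

$$
\begin{cases}
\dot{\hat{\boldsymbol\eta}}=\mathbf g\hat\rho+\boldsymbol\eta\times\mathbf w+k_s(\boldsymbol\eta-\hat{\boldsymbol\eta})\\
\dot{\hat\rho}=\boldsymbol\eta^T\mathbf v\,\hat\rho^2+k_\chi\mathbf g^T(\boldsymbol\eta-\hat{\boldsymbol\eta}).
\end{cases} \tag{14}
$$

Here $\boldsymbol\phi=(\boldsymbol\eta,1/r)$, $A_0=\operatorname{diag}(-k_sI_3,0)$, and $\boldsymbol\kappa=\mathbf 0$. The obstruction of Theorem 1 is absent, but Theorem 2 detects a second one at higher speeds. Let $r_{\min}=\inf_{\mathcal D}r$.

**Proposition 1.** *For every $k_\chi>0$, the filter (14) is stable on all exciting loops if and only if*

$$
k_s\,r_{\min}\ge2v_{\max}. \tag{15}
$$

*Under (15), it is locally exponentially stable on each exciting loop. The same holds on each motion of infinite duration that stays in a compact subset of $\mathcal D$, has Lipschitz $\mathbf v$, and satisfies $\int_t^{t+T}\sigma^2d\tau\ge\mu$ for some $T,\mu>0$ and all $t$.*

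*Proof.* Set $(\mathbf q,e)=-r^2\boldsymbol\delta$, so that $e=\mathbf c^T\boldsymbol\delta$ and $\mathbf b$ corresponds to $(\mathbf 0,1)$. The linearized dynamics become

$$
\dot{\mathbf q}=-a\mathbf q+\mathbf ge,\qquad \dot e=-k_\chi\mathbf g^T\mathbf q,\qquad a=k_s-2\dot r/r.
$$

The function $V=k_\chi\|\mathbf q\|^2+e^2$ satisfies

$$
\dot V=-2k_\chi a\|\mathbf q\|^2. \tag{16}
$$

Assume (15). Since $\mathcal D$ is open, $r>r_{\min}$ on $\mathcal D$, and $a$ has a positive lower bound on compact subsets. If $V$ is constant on an interval, then $\mathbf q\equiv\mathbf 0$, $e$ is constant, and $\mathbf ge=\mathbf 0$ almost everywhere. Hence, on any interval with $\int\|\mathbf g\|^2>0$, the transition matrix is a strict contraction in the norm $\sqrt V$. By (2), this settles the case of loops.

For the motions of infinite duration, the restrictions of $(a,\mathbf g)$ to windows of length $T$ are uniformly bounded and uniformly Lipschitz. Their closure in the uniform norm is compact, and it retains the positive lower bounds on $a$ and $\int\|\mathbf g\|^2$. The contraction factor is continuous on this closure, so it is uniformly smaller than one. The nonlinear remainder is uniformly quadratic, and local exponential stability follows.

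Now assume that (15) fails. Choose $r_0\boldsymbol\eta_0\in\mathcal D$ and $0<\nu<v_{\max}$ with $k_sr_0<2\nu$. Let $r(t)=r_0+\nu t$. Take $T$ so small that $r(t)\boldsymbol\eta_0\in\mathcal D$ and $a(t)<0$ on $[0,T]$.

Let $\zeta=\sin(\pi t/T)$ and let $\mathbf d\perp\boldsymbol\eta_0$ be a unit vector. For small $h>0$, define

$$
\mathbf p=r(\cos\beta\,\boldsymbol\eta_0+\sin\beta\,\mathbf d),\qquad
r\dot\beta=h(\dot\zeta+a\zeta),\qquad\beta(0)=0,
$$

with $\mathbf w=\mathbf 0$ and $\mathbf v=-\dot{\mathbf p}$. This trajectory stays in $\mathcal D$ and respects the speed limit, because $\|\mathbf v\|^2=\nu^2+O(h^2)$.

Along it, $\mathbf g=r\dot{\boldsymbol\eta}=h(\dot\zeta+a\zeta)\mathbf d+O(h^2)$. The solution starting at $(\mathbf q,e)=(\mathbf 0,1)$ therefore satisfies

$$
e=1+O(h^2),\qquad \mathbf q=h\zeta\mathbf d+O(h^2).
$$

Since $\zeta(T)=0$, integrating (16) gives

$$
\gamma^2=e(T)^2=1-2k_\chi h^2\int_0^Ta\zeta^2dt+O(h^3)>1
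$$

for small $h$. By Theorem 2, the filter is unstable on an exciting loop. ∎

Condition (15) places no sign constraint on the velocity. It therefore applies to any number of points in $\mathcal D$ at once, with one copy of (14) per point.

### C. Case: $n=1$ and errors of any size

Let $\mathcal D=\{\mathbf s\in\mathcal S,\ r\in\mathcal I\}$, where $\mathcal S$ is open and connected and $\mathcal I\subset(0,\infty)$ is an open interval. Consider a scalar filter written in terms of its range estimate $\hat r\in\mathcal I$, so that $\phi=r$. We take $F$ to be defined for all $\hat r\in\mathcal I$, $\mathbf s\in\mathcal S$, $\dot{\mathbf s}\in\mathbb R^2$, and admissible $\mathbf u$.

**Proposition 2.** *Let Assumption 1 hold for such a filter. Suppose that, on every exciting loop, $\hat r=r$ is asymptotically stable and is the only solution with the period of the loop. Then $|\hat r-r|$ is non-increasing along every motion, from every initial estimate, as long as $\hat r\in\mathcal I$.*

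*Proof.* Assumption 2 is void for $n=1$. Theorem 1(ii) gives $\partial_{\dot{\mathbf s}}F(\hat r,\mathbf s,\mathbf 0,\mathbf 0)=\mathbf 0$ for all $(\mathbf s,\hat r)$.

Let $e=\hat r-r$, and let $\hat\chi$ be the inverse depth of the point $(\mathbf s,\hat r)$. Assumption 1 at that point yields

$$
\dot e=F(\hat r,\mathbf s,J_v\mathbf v\chi+J_w\mathbf w,\mathbf u)-F(\hat r,\mathbf s,J_v\mathbf v\hat\chi+J_w\mathbf w,\mathbf u).
$$

The two arguments differ by $O(\|\mathbf u\|)$, and $\partial_{\dot{\mathbf s}}F=O(\|\mathbf u\|)$ between them. Hence $\dot e=O(\|\mathbf u\|^2)$, uniformly on compact sets.

Suppose $e\dot e>0$ for some $\mathbf p$, $\mathbf u$, and $e=e_0$. By continuity we may assume $\sigma>0$. Apply $\mathbf u$ for a short time, so that the error reaches a value $e_1$ with $e_1/e_0>1$, and $r(t)+e_1\in\mathcal I$ along the path. Then retrace the path at rate $\epsilon$. The return takes time $O(1/\epsilon)$ and changes the error by $O(\epsilon)$. For small $\epsilon$, the return map $G$ of this exciting loop satisfies $G(e_0)/e_0>1$.

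Solutions of a scalar equation are ordered, so $G$ is defined, continuous, and increasing between $0$ and $e_0$. Asymptotic stability gives a point $e$ strictly between them with $G(e)/e<1$. By the intermediate value theorem, $G$ has a nonzero fixed point. This is a second periodic solution, a contradiction. ∎

The monotone range error obtained by design in [7] is thus unavoidable for scalar filters with these convergence properties.

### D. Case: affine motion

Range identification is often posed for $\dot{\mathbf p}=M\mathbf p-\mathbf v$, with an arbitrary known matrix $M$ [4], [15]. Let the input $\mathbf u=(\mathbf v,M)$ range over a neighborhood of zero. The term $M\mathbf p$ contributes to $\dot{\mathbf s}$ independently of $r$, so the excitation is still $\sigma$.

**Corollary 2.** *Every filter (4) that satisfies Assumptions 1 and 2 for the affine model is unstable under some arbitrarily small constant input whose affine flow is periodic, with $\mathbf p$ constant and $\sigma>0$.*

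*Proof.* Fix $\mathbf p\in\mathcal D$. If $\boldsymbol\kappa(\mathbf p)\ne\mathbf 0$, use the rigid motion of Theorem 1(ii).

Suppose $\boldsymbol\kappa(\mathbf p)=\mathbf 0$. In the affine model $\partial_r\dot r=\boldsymbol\eta^TM\boldsymbol\eta$, which adds $(\boldsymbol\eta^TM\boldsymbol\eta)\mathbf b$ to the right-hand side of (7). For a unit vector $\mathbf d\perp\boldsymbol\eta$, set

$$
M\boldsymbol\eta=\boldsymbol\eta+\mathbf d,\qquad
M\mathbf d=-2\boldsymbol\eta-\mathbf d,\qquad
M(\boldsymbol\eta\times\mathbf d)=\mathbf 0,\qquad
\mathbf v=M\mathbf p.
$$

The flow fixes $\mathbf p$. It is periodic because $M^2=-I$ on $\operatorname{span}\{\boldsymbol\eta,\mathbf d\}$. Also, $\sigma=r\|J_v\mathbf d\|>0$. Under the input $\epsilon\mathbf u$, the eigenvalue (12) becomes $\epsilon\,\boldsymbol\eta^TM\boldsymbol\eta+O(\epsilon^2)=\epsilon+O(\epsilon^2)$, which is positive for small $\epsilon>0$. ∎

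## V. NUMERICAL EXAMPLE

The values in this section are computed in closed form. On a circle with constant $\mathbf p$, we have $J_l\mathbf w=-v_z\chi$. The errors $\tilde{\mathbf s}=\mathbf s-\hat{\mathbf s}$ and $\tilde\chi=\chi-\hat\chi$ of (3) then obey

$$
\dot{\tilde{\mathbf s}}=J_v\mathbf v\tilde\chi-k_s\tilde{\mathbf s},\qquad
\dot{\tilde\chi}=v_z\hat\chi\tilde\chi-k_\chi(J_v\mathbf v)^T\tilde{\mathbf s}.
$$

For $v_z>0$, there is a second equilibrium at $\hat\chi=\chi^*=k_\chi\sigma^2/(k_sv_z)$.

The component of $\tilde{\mathbf s}$ orthogonal to $J_v\mathbf v$ decays at rate $k_s$. The remaining $2\times2$ Jacobian has determinant $k_sv_z(\chi^*+\chi-2\hat\chi)$ and trace $-k_s+v_z(2\hat\chi-\chi)$. If $\chi^*<\chi$ and $v_z\chi\le k_s$, the true depth is a saddle and the wrong depth $1/\chi^*$ is locally exponentially stable.

Take the gains of [6], $k_s=10$ and $k_\chi=2500$. In SI units, let

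$$
\mathbf p=[0.5,0,1]^T,\qquad \mathbf v=\epsilon[-1,0,0.5]^T,\qquad \mathbf w=\epsilon[0,1,0]^T.
$$

The feature, the depth, and the excitation are constant, and $J_l\mathbf w<0$. Of the constraints in [6], only $v_z\le0$ is violated. Here $\chi^*=781.25\,\epsilon$, so the true depth is unstable for $0<\epsilon<1.28\cdot10^{-3}$. At $\epsilon=5\cdot10^{-4}$, the filter has a stable estimate of $2.56$ m for a point at depth $1$ m.

In this example the failure occurs at about a millimeter per second. Raising $k_\chi/k_s$ lowers that speed but, by Corollary 1, never removes the failure. In contrast, with the same gains and the limit $v_{\max}=0.1$ m/s of [6], the filter (14) is stable on all exciting loops exactly when $r_{\min}\ge2$ cm.

## VI. CONCLUSIONS

We studied smooth, time-invariant, exact depth filters whose only memory at rest is the depth. Stability on all exciting closed paths requires that no motion amplify a small range error between two stops. For minimal filters, this condition also bounds the linearized error dynamics uniformly over all motions with endpoints in a compact set. The inverse-depth filter fails the condition for all gains, the spherical filter meets it exactly under (15), and no filter in the class is stable on all exciting periodic affine motions.

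The analysis is noise-free, and the loops built in Theorem 2 allow velocity jumps. It does not cover gains that are non-smooth at zero velocity, or filters that store past data, such as those in [9]–[11]. How much additional memory the affine problem requires is left open.
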